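# Fair Policy Learning without a Clean Slate: Irreversible Interventions and Unknown Costs under Bipartite Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair environmental policies are usually computed for a known budget and known intervention costs. In practice, funds arrive over time, installed equipment cannot be moved, and only the owner of a plant knows what an installation costs. We determine how much of the fair optimum survives these three restrictions under bipartite network interference. Consider $J$ intervention units, $n$ outcome units, any interference map, and any monotone concave fairness criterion. We construct one subsidy program that elicits costs truthfully, never reverses an installation, and never overspends. At every budget it attains a fraction $1-1/e$ of the value available to a fully informed planner starting from a clean slate, up to a remainder of order $\sqrt{\log n/J}$. Neither the fraction nor the order of the remainder can be improved, even when the budget is fixed in advance. In the minimax sense, irreversibility therefore costs nothing once costs are private. When costs are known, a single rollout attains 82% of the clean slate optimum at every budget, and no rollout can guarantee more than $\sqrt3/2\approx 86.6\%$.

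*Keywords: Causal Inference; Max-Min Fairness; Budget-Feasible Mechanisms; Incremental Optimization; Air Pollution*

## 1 Introduction

### 1.1 Motivation

A scrubber on a coal-fired power plant lowers pollution in many downwind communities at once. The choice of plants therefore determines both the size of the health benefit and its division among population groups. Kim, Nethery, Chen and Bargagli-Stoffi (2026), henceforth KNCB, formalize this choice as fair policy learning under *bipartite network interference* (BNI), and they compute fair scrubber allocations over a range of budgets.

Two obstacles separate such allocations from a program that a regulator could run. The first is irreversibility. KNCB distinguish *clean slate* policies, which they regard as impractical, from *augmentation* policies, which retain existing scrubbers. They find that the existing installations raise the budget needed for fairness. The same problem recurs with every appropriation, because the fair allocation for today's budget need not be part of the fair allocation for tomorrow's.

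The second obstacle is cost. KNCB impute the costs of untreated plants from a predictive model, and they name unknown costs and more general outcome models as open problems. A regulator who pays for voluntary installations faces a severe version of the cost problem, since owners know their costs and can overstate them.

Fairness aggravates both obstacles. Plants that serve different groups become complements, which gives each owner more bargaining power. The worst-off group also changes as the budget grows, which makes earlier purchases obsolete. One would expect the two losses to compound. We show that they do not.

### 1.2 Related Work

Zigler and Papadogeorgou (2021) introduced BNI, and Kim et al. (2024) studied cost-constrained policy learning in that setting. The fairness objective of KNCB comes from Viviano and Bradic (2024). Sun et al. (2021) allow treatment costs to be uncertain and learn them from a trial, without strategic reporting. These methods optimize for one budget at a time.

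Procurement from sellers with private costs under a budget was introduced by Singer (2010). The closest result to ours is due to Anari, Goel and Nikzad (2014). They show that $1-1/e$ is the optimal ratio in large markets for an *additive* objective, and they obtain $1/2$ for submodular objectives. Rubinstein and Zhao (2023) refine the additive case. Other work covers subadditive objectives (Bei et al., 2012) and objectives net of costs or payments (Cui et al., 2026; Eden et al., 2026). The benefit of the worst-off group is not subadditive, even for two groups. Irreversibility is also harmless in the additive case, where the optimal allocations are already nested.

Nested solutions are the subject of incremental optimization (Chrobak et al., 2008; Bernstein et al., 2022; Disser et al., 2023), where costs are known. Our constructions borrow from that literature the idea of spreading purchases uniformly on a logarithmic scale. With known costs, the greedy analysis of Nemhauser, Wolsey and Fisher (1978) adapts to give $1-1/e$ for myopic augmentation in small steps.

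### 1.3 Contribution and Organization

The table gives the worst-case fraction of the fully informed clean slate value that can be guaranteed.

| | One budget, known in advance | All budgets, irreversible |
|---|---|---|
| Known costs | $1$ | between $0.82$ and $\sqrt3/2$ (Theorem 3) |
| Private costs | $1-1/e$ (Theorems 1, 2) | $1-1/e$ (Theorems 1, 2) |

The second row is our main result. It holds up to a remainder of order $\sqrt{\log n/J}$, which we also show to be optimal. It allows every community to be a protected group of its own, and it needs no model for costs.

Section 2 gives the setup. Section 3 presents the method and its guarantees, Section 4 gives two examples, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Setup

There are $J$ intervention units (plants) and $n\ge2$ outcome units (communities). The interference map $\mathbf H\in[0,1]^{n\times J}$ is known. A policy $\pi\in[0,1]^J$ lists treatment probabilities, and it gives community $i$ the mean exposure to treatment
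$$\bar a_i(\pi)=\frac1J\sum_{j=1}^J H_{ij}\pi_j .$$
Plant $j$ has cost $c_j\ge0$. Vector inequalities and the minimum $\wedge$ are coordinatewise. We write $\pi^{-j}$ for $\pi$ with coordinate $j$ set to zero, and we put
$$\rho=1-1/e,\qquad \varepsilon=\sqrt{\log(n+1)/J}.$$

### 2.1 Modeling Assumptions

We measure benefits, so larger values are better. The regulator's criterion is $F(\pi)=\varphi(\bar a(\pi))$, where $\varphi:[0,1]^n\to\mathbb R$ satisfies the following.

- **(M1)** *No harm:* $\varphi$ is nondecreasing and $\varphi(0)=0$.
- **(M2)** *Concavity:* $\varphi$ is concave.
- **(M3)** *Scale:* $|\varphi(y)-\varphi(z)|\le\|y-z\|_\infty$.

For example, let community $i$ have a concave, nondecreasing, 1-Lipschitz benefit curve $g_i$ with $g_i(0)=0$. Let $W_s(\pi)$ be the average of $g_i(\bar a_i(\pi))$ over group $s$. Groups may overlap. Then $\min_s W_s$ satisfies (M1)–(M3), as do weighted averages of the $W_s$ and the mean benefit of the $k$ worst-off groups.

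We call $g_i(a)=\beta_i a$ with $\beta_i\in[0,1]$ the *linear model*. It is the outcome model of KNCB with protective effects, after rescaling. We treat $F$ as given until Corollary 1.

**Definition 1 (Clean Slate Value).** $V_c(B)=\max\{F(\pi):\pi\in[0,1]^J,\ c^\top\pi\le B\}$.

This benchmark is tied to the objective of KNCB by the next fact, which Martinez et al. (2020) note in the context of classification.

**Proposition 1 (Fairest Pareto Optimal Policy).** *Consider the linear model with two groups. A policy that minimizes $|W_1-W_0|$ on the Pareto frontier of affordable policies also maximizes $\min(W_0,W_1)$ over affordable policies.*

### 2.2 Incentive Assumptions

When costs are private, each plant submits a bid $b_j\ge0$. A *subsidy rule for budget $B$* maps the bids to a policy $\pi(b)$ and to expected payments $P(b)$. For all $b$, $j$ and $z\ge0$ we require the following.

- **(S1)** *Truthfulness:* $P_j(b)-b_j\pi_j(b)\ge P_j(z,b_{-j})-b_j\pi_j(z,b_{-j})$.
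- **(S2)** *Voluntary participation:* $P_j(b)\ge b_j\pi_j(b)$.
- **(S3)** *Budget:* $\sum_jP_j(b)\le B$.

## 3 Fair Rollouts under BNI

**Definition 2 (Rollout).** With known costs, a *rollout* is a nondecreasing map $B\mapsto\pi(B)$ with $c^\top\pi(B)\le B$. With private costs, a *subsidy rollout* is a family of subsidy rules, one for each $B\ge0$, in which $\pi(B;b)$ and $P(B;b)$ are nondecreasing in $B$.

A subsidy rollout collects bids once and needs no forecast of future funding. Truthful bidding remains optimal under any exogenous funding schedule and any discounting, because a plant's discounted payoff is a mixture of its payoffs at fixed budgets.

**Remark 1.** To implement a rollout, draw independent uniform variables $U_j$ once, and treat plant $j$ as soon as $\pi_j>U_j$. No scrubber is ever removed. By (M1), (M3) and the sub-Gaussian maximal inequality, the realized allocation has expected value at least $F(\pi)-\varepsilon$. If $P_j$ is paid regardless of the draw, spending never exceeds $B$. Conditions (S1) and (S2) then hold in expectation over the draw.

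### 3.1 Optimization via Harmonic Averaging

We first smooth the criterion. Under $\min_sW_s$, many groups can be tied for last place, and the plants serving each of them can claim credit for the whole objective. Smoothing removes this multiple counting.

**Lemma 1 (Smoothed Criterion).** *Assume (M1)–(M3) and $\varepsilon<1$. There is a continuous, concave, nondecreasing $G:[0,1]^J\to[0,1]$ with $G(0)=0$ and $|G-F|\le\varepsilon$ such that the differences $\Delta_j(\pi)=G(\pi)-G(\pi^{-j})$ satisfy*
$$0\le\Delta_j(\pi)\le\varepsilon^2,\qquad \sum_j\Delta_j(\pi)\le(1+\varepsilon)G(\pi).$$

Appendix A.2 gives $G$ explicitly. For each integer $\ell\ge1$, let
$$C_\ell(b)=\min\{b^\top x:\ x\in[0,1]^J,\ G(x)\ge\ell\varepsilon\},\tag{1}$$
with $C_\ell=\infty$ if the program is infeasible. When it is feasible, fix a minimizer $x^\ell(b)$ with $G(x^\ell)=\ell\varepsilon$. One exists because any minimizer can be scaled toward zero.

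Let $L(B,b)$ be the largest $\ell\ge1$ with $C_{\ell+1}(b)\le B$, or $0$ if there is none. Put $\theta=(1-\varepsilon)/(1+\varepsilon)$. The **harmonic rollout** is
$$\pi(B;b)=\mathbf 1\wedge\theta\sum_{\ell=1}^{L(B,b)}\frac{x^\ell(b)}{\ell},\qquad
P_j(B;b)=b_j\pi_j(B;b)+\int_{b_j}^\infty\pi_j(B;z,b_{-j})\,dz.\tag{2}$$
The payment formula is that of Myerson (1981). The policies for all budgets together require at most $1/\varepsilon\le\sqrt J$ convex programs.

### 3.2 Theoretical Results

Suppose that program (1) were run as an auction on its own. Its truthful payments would be
$$p_j^\ell(b)=b_jx_j^\ell(b)+\int_{b_j}^\infty x_j^\ell(z,b_{-j})\,dz .$$
The key estimate compares their total with the cost of moving up one level.

**Lemma 2 (Payments at One Level).** *If $C_{\ell+1}(b)<\infty$, then*
$$\sum_jp_j^\ell(b)\le\frac{\ell}{\theta}\,\bigl(C_{\ell+1}(b)-C_\ell(b)\bigr).$$

With weights $\theta/\ell$, these bounds telescope. The regulator can thus pay for all levels, including those that have become obsolete, out of the fully informed cost of the next level. The levels between $L/e$ and $L$ have total weight about one, and each contributes value about $\varepsilon$. This is the source of the factor $1-1/e$.

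**Theorem 1 (Regret Bound at Every Budget).** *Assume (M1)–(M3) and $\varepsilon<1$. Then (2) is a subsidy rollout. For every $c\in[0,\infty)^J$ and every $B\ge0$,*
$$F(\pi(B;c))\ \ge\ \Bigl(1-\frac1e\Bigr)V_c(B)-6\sqrt{\frac{\log(n+1)}J}.$$

Appendix A.4 contains the proof. If $\varepsilon\ge1$, the rule that treats no plant meets the same bound. For the max-min criterion in the linear model with $m\ge2$ groups, the group benefits can serve as the exposures, and $m$ then replaces $n$.

The next result shows that fixing the budget in advance does not help.

**Theorem 2 (Matching Lower Bounds).** *Consider the linear model with $F=\min_sW_s$.*

*(a) For every interference map, all slopes $\beta_i$ and every choice of groups, there is a budget $B$ with the following property. For every subsidy rule for $B$, some cost vector $c$ satisfies $V_c(B)\ge0.4\,F(\mathbf 1)$ and*
$$F(\pi(c))\le\rho V_c(B)+J^{-1/2}.$$

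*(b) There are universal constants $k_0>0$ and $J_0$ such that the following holds whenever $J\ge J_0$ and $J^3\le n\le e^J$. Let each community be its own group, with $\beta_i=1$. There are a map $\mathbf H$ and a budget $B$ such that, for every subsidy rule for $B$, some $c$ satisfies*
$$F(\pi(c))\le\rho V_c(B)-k_0\sqrt{\log n/J}.$$

Part (a) transfers the lower bound of Anari et al. (2014) to our setting and uses their cost distribution. Part (b) identifies an additional loss that comes from protecting many communities. Both parts are proved in Appendix A.5.

In the range of part (b), the minimax value of $\rho V_c(B)-F(\pi)$ is therefore of exact order $\sqrt{\log n/J}$. This holds both over subsidy rollouts and over rules designed for a single budget.

### 3.3 Known Costs

With known costs, irreversibility does have a price. We take all $c_j>0$, since free plants can be treated at once (Remark 2). Let $x(s)$ be the minimum-norm maximizer of $sF(x)-c^\top x$ over $[0,1]^J$. This is the clean slate policy when a unit of benefit is valued at $s$ dollars. With $h=13/15$, define
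$$\pi^\lambda=\mathbf 1\wedge\frac1h\int_0^\lambda x(s)\,\frac{ds}s.\tag{3}$$

**Theorem 3 (Price of Irreversibility).** *Assume (M1)–(M3).*

*(a) A reparametrization of (3) is a rollout with $F(\pi(B))\ge0.82\,V_c(B)$ for every $B$.*

*(b) There is one ordering of the plants whose longest affordable initial segment has value at least $0.82\,V_c(B)-(2D+1)/J$ at every budget $B$. Here $D=\lceil\sqrt{J\log\{(n+J)(J+1)\}}\,\rceil$.*

*(c) For each $m\ge2$, there is a linear model with $m$ groups and $F=\min_sW_s$ in which every rollout satisfies*
$$F(\pi(B))\le\Bigl(\frac{\sqrt3}2+\frac{2-\sqrt3}m\Bigr)V_c(B)$$
*at some budget with $V_c(B)>0$.*

Part (a) has no remainder and holds for all $n$ and $J$. Its proof, in Appendix A.6, reduces the claim to an inequality in one variable.

**Corollary 1 (Learned Criteria).** *Let $\hat F$ be an estimate that does not depend on the bids and satisfies (M1)–(M3). If the procedures are run with $\hat F$, then Theorem 1 and Theorem 3(a,b) hold for the true $F$ with an additional loss of $2\sup_\pi|\hat F(\pi)-F(\pi)|$. The incentive, budget and monotonicity properties remain exact.*

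Indeed, replacing $F$ by $\hat F$ changes both the attained value and the benchmark by at most the uniform error.

**Remark 2.** Existing scrubbers with exposure vector $z^0$ are handled by applying the results to the untreated plants, with criterion $\varphi((z^0+z)\wedge\mathbf 1)-\varphi(z^0)$. The benchmark is then the best augmentation of the factual policy at each budget.

## 4 Examples

We omit normalizing constants, which do not affect ratios.

**Fair policies are not nested.** Take plants $0,1,2$ with costs $0,1,3$, and let $W_0=\pi_1+2\pi_2$ and $W_1=\pi_0+\pi_2$. At budget 1, the fair policy treats plants 0 and 1 and gives benefits $(1,1)$. At budget 3, it treats plants 0 and 2 and gives $(2,2)$.

A rollout with $\pi_1(1)=a$ attains at most the fraction $(2+a)/3$ of the first value and $1-a/6$ of the second. It cannot exceed $8/9$ at both budgets.

**The no harm assumption cannot be dropped.** Take $R\ge2$, $c_0=1$, and $c_k=R^{2k}$ for $1\le k\le N$. Let
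$$W_0=\sum_{k\ge1}R^k\pi_k,\qquad W_1=R^N\Bigl(2\pi_0-\sum_{k\ge1}\pi_k\Bigr).$$
At budget $R^{2k}+1$ the max-min value is at least $R^k$, and plants other than $k$ can add at most $4R^{k-1}$ to $W_0$. A rollout with ratio $\kappa>0$ must therefore reach $\pi_k\ge\kappa-4/R$ for every $k$. Keeping $W_1\ge0$ then forces $\kappa\le2/N+4/R$. If interventions can harm a group, no positive fraction can be guaranteed.

## 5 Discussion

A clean slate policy cannot usually be implemented, but it is a benchmark that an implementable program can approach. A regulator who knows the costs can publish one priority list and follow it however the funding develops. A regulator who does not know them can run the harmonic rollout, and no truthful scheme has a better worst-case fraction.

We have not determined the exact constant for known costs. We conjecture that it is $\sqrt3/2$. The remainder in Theorem 1 is small only when individual plants contribute little, and it is not small at the $J=459$ of the KNCB application. We also assume that each plant bids separately and that benefit curves are concave. Owners of several plants, and benefits with increasing returns, require further work.

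## Appendix A: Proofs

### A.1 Proof of Proposition 1

The affordable pairs $(W_0,W_1)$ form a convex polygon. Its Pareto frontier is a point or a connected arc along which $W_0$ strictly increases and $W_1$ strictly decreases. The maximum of $\min(W_0,W_1)$ is attained on the frontier.

While $W_0<W_1$, moving along the arc raises the minimum and lowers the disparity. While $W_0>W_1$, it does the reverse. Both criteria therefore select the same point of the frontier. ∎

### A.2 Proof of Lemma 1

We use log-sum-exp smoothing (Nesterov, 2005). Let $\eta=\varepsilon J$. For $r,z\in\mathbb R^n$, define
$$S(r)=\frac1\eta\log\Bigl(1+\sum_ie^{\eta r_i}\Bigr),\qquad \psi(z)=\max_{y\in[0,1]^n}\{\varphi(y)-S(y-z)\},$$
and set $G(\pi)=\psi(\bar a(\pi))-\psi(0)$.

The maximand is jointly concave in $(y,z)$, so $\psi$ is concave. The function $S$ is nondecreasing and 1-Lipschitz in the supremum norm, and hence so is $\psi$. It follows that $G$ is continuous, concave and nondecreasing, with values in $[0,1]$. It also follows that $0\le\Delta_j\le1/J\le\varepsilon^2$, where the last step uses $n\ge2$.

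**Approximation.** Let $z\in[0,1]^n$. By (M1) and (M3),
$$\varphi(y)-\varphi(z)\le\max_i(y_i-z_i)_+\le S(y-z),$$
so $\psi(z)\le\varphi(z)$. Taking $y=z$ gives $\psi(z)\ge\varphi(z)-\log(n+1)/\eta=\varphi(z)-\varepsilon$. Applying both bounds at $\bar a(\pi)$ and at $0$ gives $|G-F|\le\varepsilon$.

**Sum of differences.** Let $z=\bar a(\pi)$, let $y$ attain $\psi(z)$, and put $\nu=\nabla S(y-z)\ge0$. The smooth function $\varphi(y)-S(y-\cdot)$ lies below $\psi$ and touches it at $z$. Every supergradient of $\psi$ at $z$ therefore equals $\nu$. By concavity,
$$\nu^\top z\le\psi(z)-\psi(0)=G(\pi).$$
Fix $j$ and put $d_i=H_{ij}\pi_j/J$, so that $0\le\eta d_i\le\varepsilon<1$. Using $e^t-1\le t(1+t)$ on $[0,1]$,
$$\Delta_j(\pi)\le S(y-z+d)-S(y-z)=\frac1\eta\log\Bigl(1+\sum_i\nu_i(e^{\eta d_i}-1)\Bigr)\le(1+\varepsilon)\nu^\top d .$$
The vectors $d$ sum over $j$ to $z$, which completes the proof. ∎

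### A.3 Proof of Lemma 2

Fix $j$ and $b_{-j}$. The function $z\mapsto C_\ell(z,b_{-j})$ is a minimum of affine functions with slopes in $[0,1]$, and $x_j^\ell(z,b_{-j})$ is a supergradient at $z$. Hence $x_j^\ell$ is nonincreasing in $z$, and
$$\int_{b_j}^{t}x_j^\ell(z,b_{-j})\,dz=C_\ell(t,b_{-j})-C_\ell(b).$$
Suppose that $y$ is feasible at level $\ell$ and $y_j=0$. Then $C_\ell(t,b_{-j})\le b^\top y$ for all $t$. Suppressing the argument $b$, we obtain
$$p_j^\ell\le b^\top y-C_\ell+b_jx_j^\ell.\tag{A.1}$$

Write $\Delta_j=\Delta_j(x^\ell)$. Choose $\alpha\in[0,1)$ with
$$\frac{\alpha}{1-\alpha}=\frac{\Delta_j}{\varepsilon(1-\varepsilon)},$$
and set $y=(1-\alpha)(x^\ell)^{-j}+\alpha(x^{\ell+1})^{-j}$. By concavity and Lemma 1,
$$G(y)\ge(1-\alpha)(\ell\varepsilon-\Delta_j)+\alpha\bigl((\ell+1)\varepsilon-\varepsilon^2\bigr)=\ell\varepsilon,$$
so $y$ is feasible. Its cost satisfies
$$b^\top y\le(1-\alpha)(C_\ell-b_jx_j^\ell)+\alpha C_{\ell+1}.$$
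By (A.1), $p_j^\ell$ is finite. Since $b_jx_j^\ell\le p_j^\ell$, we also get
$$p_j^\ell\le\alpha(C_{\ell+1}-C_\ell+b_jx_j^\ell)\le\alpha(C_{\ell+1}-C_\ell)+\alpha p_j^\ell .$$
Rearranging gives
$$p_j^\ell\le\frac{\Delta_j\,(C_{\ell+1}-C_\ell)}{\varepsilon(1-\varepsilon)}.$$
Now sum over $j$, using $\sum_j\Delta_j\le(1+\varepsilon)G(x^\ell)=(1+\varepsilon)\ell\varepsilon$. ∎

### A.4 Proof of Theorem 1

**Monotonicity.** Every $C_\ell$ is nondecreasing in $b_j$. Thus $L(B,b)$ is nonincreasing in $b_j$, and it is clearly nondecreasing in $B$. Each $x_j^\ell$ is nonincreasing in $b_j$ by A.3. So $\pi_j(B;b)$ is nonincreasing in $b_j$ and nondecreasing in $B$. By (2), $P_j$ is also nondecreasing in $B$.

**Budget.** Put $L=L(B,b)$. For every $z\ge b_j$,
$$\pi_j(B;z,b_{-j})\le\theta\sum_{\ell=1}^L\frac{x_j^\ell(z,b_{-j})}{\ell}.$$
If $L=0$, all payments vanish. Otherwise Lemma 2 gives
$$\sum_jP_j\le\sum_{\ell=1}^L\frac\theta\ell\sum_jp_j^\ell\le\sum_{\ell=1}^L(C_{\ell+1}-C_\ell)\le C_{L+1}\le B.$$

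**Incentives.** Write $\pi_j(z)=\pi_j(B;z,b_{-j})$. A plant with cost $c_j$ that bids $z$ earns
$$(z-c_j)\pi_j(z)+\int_z^\infty\pi_j(t)\,dt.$$
Because $\pi_j$ is nonincreasing, this is at most $\int_{c_j}^\infty\pi_j(t)\,dt$. That is the truthful payoff, and it is nonnegative. This proves (S1) and (S2).

**Value.** Let $b=c$ and $\ell_0=\lceil L/e\rceil$. For $L\ge1$ we have $\sum_{\ell_0<\ell\le L}1/\ell\le\log(L/\ell_0)\le1$, and for $L=0$ the sum is empty. Therefore
$$y=\theta\sum_{\ell_0<\ell\le L}\frac{x^\ell}{\ell}$$
is a convex combination of the $x^\ell$ and $0$. In particular $y\le\mathbf 1$, and so $y\le\pi(B;c)$. By monotonicity and concavity,
$$G(\pi(B;c))\ge\theta\varepsilon(L-\ell_0)\ge\theta\varepsilon(\rho L-1).$$

By the definition of $L$, we have $C_{L+2}(c)>B$. Every affordable policy thus has $G<(L+2)\varepsilon$, so $V_c(B)<(L+3)\varepsilon$. Using $1-2\varepsilon\le\theta\le1$ and $V_c(B)\le1$,
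$$F(\pi(B;c))\ge\theta\rho V_c(B)-(3\rho+2)\varepsilon\ge\rho V_c(B)-(5\rho+2)\varepsilon .$$
Finally, $5\rho+2<6$. ∎

### A.5 Proof of Theorem 2

**A random cost vector.** Put $p=1/e$. Let $Z_1,\dots,Z_J$ be independent with
$$\mathbb P(Z_j\le z)=\frac{p}{1-z},\qquad 0\le z\le 1-p.$$
Then $\mathbb P(Z_j=0)=p$ and $\mathbb EZ_j=1-2p$. Given weights $w_j\in[0,1/J]$ with sum $w_+=F(\mathbf 1)>0$, set
$$c_j=w_jZ_j,\qquad B=(1-2p)w_+ .$$

Fix a subsidy rule and a plant with $w_j>0$. Condition on the other costs, and let $q(z)$ be the value of $\pi_j$ when $Z_j=z$. By (S1), the plant's truthful payoff is convex in $z$ with subgradient $-w_jq(z)$. By (S2), it is nonnegative at $z=1-p$. Hence
$$P_j\ge w_j\Bigl(zq(z)+\int_z^{1-p}q(t)\,dt\Bigr).$$
By Fubini's theorem, the expectation of the expression in parentheses is
$$\int_0^{1-p}q(z)\Bigl\{\frac{pz}{(1-z)^2}+\frac p{1-z}\Bigr\}dz=\int_0^{1-p}\frac{p\,q(z)}{(1-z)^2}\,dz=\mathbb E\bigl[q(Z_j)\mathbf 1\{Z_j>0\}\bigr].$$
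Condition (S3) now gives
$$\sum_jw_j\,\mathbb E\bigl[\pi_j\mathbf 1\{Z_j>0\}\bigr]\le(1-2p)w_+.\tag{A.2}$$

The total cost $c_+=\sum_jc_j$ has mean $B$ and standard deviation at most $1/(2\sqrt J)$. So $\mathbb E(c_+-B)_+\le1/(4\sqrt J)$. The policy $\min(1,B/c_+)\mathbf 1$ is affordable, and $F$ is positively homogeneous. Since $w_+/B<4$,
$$\mathbb EV_c(B)\ge w_+\Bigl(1-\frac{\mathbb E(c_+-B)_+}{B}\Bigr)\ge w_+-J^{-1/2}.\tag{A.3}$$
Also $c_+\le(1-p)w_+$, so $V_c(B)\ge w_+(1-2p)/(1-p)\ge0.4\,w_+$ always.

**Part (a).** The claim is trivial if $F(\mathbf 1)=0$. Otherwise choose a group $s$ that minimizes $W_s(\mathbf 1)$, and let $w_j$ be the coefficients of $W_s$. By (A.2),
$$\mathbb EF(\pi)\le\sum_jw_j\mathbb E\pi_j\le pw_++(1-2p)w_+=\rho w_+.$$
With (A.3), this gives $\mathbb E[F(\pi)-\rho V_c(B)]\le J^{-1/2}$. Some realization of $c$ therefore satisfies the claim.

**Part (b): the interference map.** Let $r=\lfloor(\log n)/6\rfloor$ and $\gamma=\sqrt{r/(128J)}$. For large $J$, we have $1\le r\le J$ and $\gamma\le1/4$. We claim that there are $\sigma_1,\dots,\sigma_n\in\{\pm1\}^J$ with
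$$\min_i\sigma_i^\top y\le-4\gamma\|y\|_1+1\qquad\text{for all }y\in[-1,1]^J.\tag{A.4}$$
This is a weak form of a result of Litvak et al. (2005), and we give a direct proof.

Split the coordinates into $r$ blocks of size at most $2J/r$. Fix $y$ and draw $\sigma$ uniformly. On a block $I$, the symmetric variable $X=\sigma_I^\top y_I$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\bigl(X\le-\|y_I\|_2/2\bigr)\ge3/32>e^{-3}.$$
The blocks are independent, and $\frac12\sum_I\|y_I\|_2\ge4\gamma\|y\|_1$ by Cauchy–Schwarz. Hence
$$\mathbb P\bigl(\sigma^\top y\le-4\gamma\|y\|_1\bigr)\ge e^{-3r}\ge n^{-1/2}.$$

Draw $n$ independent sign vectors. The probability that all of them fail at some point of the grid of mesh $1/J$ in $[-1,1]^J$ is at most $(2J+1)^Je^{-\sqrt n}$. This is less than one for large $J$, since $n\ge J^3$. Every $y\in[-1,1]^J$ lies within $\ell_1$ distance $1/2$ of the grid, so (A.4) follows.

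Let bars denote averages over $j$, and set $H_{ij}=\frac12+\frac14(\sigma_{ij}-\bar\sigma_i)\in[0,1]$. With $y=\pi-\bar\pi\mathbf 1$, we have $\bar a_i(\pi)=\bar\pi/2+\sigma_i^\top y/(4J)$. Thus $F(\mathbf 1)=1/2$, and
$$F(\pi)\le\frac{\bar\pi}2-\frac{\gamma\|y\|_1}J+\frac1{4J}.\tag{A.5}$$

**Part (b): the bound.** Take $w_j=1/(2J)$, and define
$$u=\frac1J\sum_j\mathbb E\bigl[\pi_j\mathbf 1\{Z_j=0\}\bigr],\qquad v=\frac1J\sum_j\mathbb E\bigl[\pi_j\mathbf 1\{Z_j>0\}\bigr].$$
Then $u\le p$, and $v\le1-2p$ by (A.2). For $\xi_j=\mathbf 1\{Z_j=0\}-p$, we have $\|y\|_1\ge\xi^\top y\ge\xi^\top\pi-|\sum_j\xi_j|$. Taking expectations,
$$\frac{\mathbb E\|y\|_1}{J}\ge(1-p)u-pv-\frac1{2\sqrt J}.$$
Substituting into (A.5) gives
$$\mathbb EF(\pi)\le\Bigl(\tfrac12-\gamma(1-p)\Bigr)u+\Bigl(\tfrac12+\gamma p\Bigr)v+J^{-1/2}\le\frac\rho2-\gamma p^2+J^{-1/2}.$$
By (A.3), some $c$ satisfies $F(\pi(c))-\rho V_c(B)\le-\gamma p^2+2J^{-1/2}$. Since $\gamma\asymp\sqrt{\log n/J}$ and $\log n\ge3\log J$, the first term dominates for large $J$. ∎

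### A.6 Proof of Theorem 3

**A scalar inequality.** For $t>0$, let $N(t)=\max(\log t,0)/h$. We claim that
$$t\min\{1,N(t)\}-N(t)\ge(0.82\,t-1)_+ .\tag{A.6}$$
Both sides vanish for $t\le1$. For $t>1$, put $y=\log t$.

If $y\le h$, the left side equals $(t-1)y/h\ge0$. It then suffices to show that $(1-e^{-y})(1-y/h)\le0.18$. Since $1-e^{-y}\le y/(1+y/2)$, this follows from
$$y^2/h-0.91y+0.18\ge0.$$
That inequality holds because $0.91^2=0.8281<0.72/h$.

If $y>h$, then $0.82\,t>1$, and (A.6) is equivalent to $(y/h-1)e^{-y}\le0.18$. The left side is largest at $y=h+1$, where it equals $e^{-h-1}/h<0.179$.

**Part (a).** Assume $F\not\equiv0$, as the claim is otherwise trivial. Define
$$\Psi(s)=\max_x\{sF(x)-c^\top x\},\qquad f(s)=F(x(s)).$$
The function $\Psi$ is convex and has subgradient $f(s)$ at $s$, so $f$ is nondecreasing. By (M3), $x(s)=0$ for $s<J\min_jc_j$. Let $\mu$ be the Stieltjes measure of $f$. It is finite and nonzero, and $\Psi(s)=\int(s-r)_+\,d\mu(r)$. For almost every $s$,
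$$f(s)=\mu((0,s)),\qquad c^\top x(s)=sf(s)-\Psi(s)=\int_{r<s}r\,d\mu(r).$$

By Fubini's theorem, the cost of (3) satisfies
$$c^\top\pi^\lambda\le K(\lambda):=\frac1h\int_0^\lambda c^\top x(s)\frac{ds}s=\int rN(\lambda/r)\,d\mu(r).$$
The measure $ds/(hs)$ has mass one on $[\lambda e^{-h},\lambda]$, and $\pi^\lambda$ dominates the corresponding average of $x(s)$. Monotonicity and Jensen's inequality give
$$F(\pi^\lambda)\ge\frac1h\int_{\lambda e^{-h}}^\lambda f(s)\frac{ds}s=\int\min\{1,N(\lambda/r)\}\,d\mu(r).$$
Apply (A.6) with $t=\lambda/r$, multiply by $r$, and integrate against $\mu$. For every $B$,
$$\lambda F(\pi^\lambda)-K(\lambda)\ge\Psi(0.82\,\lambda)\ge0.82\,\lambda V_c(B)-B.\tag{A.7}$$

The function $K$ is continuous and vanishes near zero. Once positive, it increases strictly to infinity. For $B>0$, let $\lambda(B)$ solve $K(\lambda)=B$, and set $\pi(B)=\pi^{\lambda(B)}$. Set $\pi(0)=0$. This is a rollout, and (A.7) gives $F(\pi(B))\ge0.82\,V_c(B)$.

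**Part (b).** Index the plants in order of decreasing cost. The path $\lambda\mapsto\pi^\lambda$ is continuous and nondecreasing, and it starts at $0$. For each integer $k$ that its coordinate sum attains, let $q^k$ be the point of the path with $\sum_jq_j^k=k$.

With independent uniform $U_j$, put $A_j^k=\mathbf 1\{U_j<q_j^k\}$. Consider the inequalities
$$\sum_jH_{ij}(A_j^k-q_j^k)\ge-D,\qquad\sum_{j\le t}(A_j^k-q_j^k)\le D,$$
for all $k$, all $i\le n$ and all $t\le J$. There are at most $M=(n+J)(J+1)$ of them. By Hoeffding's inequality, each fails with probability at most $e^{-2D^2/J}\le M^{-2}$. Fix a realization for which all of them hold.

Obtain $\tilde A^k$ from $A^k$ by deleting its first $D$ members, or all of them if it has fewer. A member survives exactly when at least $D$ members precede it, so $\tilde A^k$ is nondecreasing in $k$. For every $t$,
$$\sum_{j\le t}\tilde A_j^k=\Bigl(\sum_{j\le t}A_j^k-D\Bigr)_+\le\sum_{j\le t}q_j^k.$$
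Summation by parts gives $c^\top\tilde A^k\le c^\top q^k$.

Order the plants by the first $k$ at which they enter $\tilde A^k$, placing the remaining plants last. Given $B$, let $k=\lfloor\sum_j\pi_j(B)\rfloor$. Then $q^k\le\pi(B)$, so $\tilde A^k$ is an affordable initial segment. Moreover, for all $i$,
$$\bar a_i(\tilde A^k)\ge\bar a_i(q^k)-\frac{2D}J\ge\bar a_i(\pi(B))-\frac{2D+1}J.$$
Part (a), (M1) and (M3) complete the proof.

**Part (c).** Put $w=1+\sqrt3$ and $T=w+2$. Take plants $0,\dots,m$ with $c_k=T^k$, and groups $s=1,\dots,m$ with
$$W_s(\pi)=w^{s-1}\pi_0+\sum_{k=s}^m(w^k-w^{s-1})\pi_k.$$
After division by $Jw^m$, this is a linear model with one community per group. Splitting each plant into equal copies changes no ratio, so $J$ may be made arbitrarily large. At budget $B_s=T^s+1$, treating plants $0$ and $s$ shows that $V_c(B_s)\ge w^s$.

Fix a rollout. Put $B_0=0$ and $d_k^r=\pi_k(B_r)-\pi_k(B_{r-1})\ge0$. Expanding the benefits gives
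$$\sum_{s=1}^m\frac{W_s(\pi(B_s))}{w^s}\le\frac mw+\sum_{r=1}^m\sum_{k=r}^md_k^r\sum_{i=0}^{k-r}\Bigl(w^i-\frac1w\Bigr).\tag{A.8}$$

We claim that for every integer $t\ge0$,
$$\sum_{i=0}^t\Bigl(w^i-\frac1w\Bigr)\le\Bigl(1-\frac1w\Bigr)T^t.$$
This is an equality at $t=0$. Since $T-1=w+1$, the induction step requires $w^{t+1}-1/w\le(w-1/w)T^t$. That is an equality at $t=0$. For $t\ge1$, it follows from $(w-1/w)T\ge w^2$ and $T\ge w$.

The amounts $E_r=\sum_{k\ge1}T^kd_k^r$ satisfy $\sum_{r\le s}E_r\le B_s$ for every $s$. Summation by parts gives
$$\sum_{r=1}^mT^{-r}E_r\le\sum_{r=1}^mT^{-r}(B_r-B_{r-1})=m-\frac{m-2}T.$$
Since $(1-1/w)/T=1-\sqrt3/2$, the right side of (A.8) is at most
$$\frac mw+\Bigl(1-\frac1w\Bigr)\Bigl(m-\frac{m-2}T\Bigr)=\frac{\sqrt3}2\,m+2-\sqrt3.$$
Finally, $F(\pi(B_s))/V_c(B_s)\le W_s(\pi(B_s))/w^s$ for each $s$. At least one of these $m$ ratios is therefore at most $\sqrt3/2+(2-\sqrt3)/m$. ∎
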